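\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{result}{Result}
\newcommand{\eps}{\varepsilon}
\newcommand{\mcI}{\mathcal{I}}
\newcommand{\pN}{\mathsf{N}}
\newcommand{\pS}{\mathsf{S}}
\newcommand{\pt}[2]{\langle #1,#2\rangle}
\newcommand{\edge}[1]{\;\overset{#1}{\rule[0.5ex]{2em}{0.4pt}}\;}

\title{Equilibria in Unweighted Discrete Preference Games:\\ A Dichotomy for Minor-Closed Classes of Graph Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a discrete preference game, each agent in a social network picks a point of a finite metric space. She weighs the distance to her preferred point by $\alpha$, and the distances to her neighbours by $1-\alpha$. Lolakapuri, Bhaskar, Narayanam, Parija and Dayama (IJCAI '19) showed that a pure Nash equilibrium is PLS-hard to find in general, but easy to find if the metric comes from a tree, whatever its edge lengths. We ask which other graphs are easy for all edge lengths. We work in the basic model, where the social network is undirected and unweighted, and we fix a rational $\alpha\in(1/2,1)$.

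We answer the question for every minor-closed class of graphs. If the blocks of the graphs in the class have bounded size, an equilibrium can be computed in polynomial time. Otherwise the problem is PLS-complete, even when each agent has a constant number of neighbours. In particular, it is PLS-complete on cycles. More strongly, an instance of degree-five local max-cut can be encoded by choosing lengths on \emph{any} connected graph with a block of sufficiently large polynomial size. The problem is also PLS-complete on finite subsets of the rectilinear plane, although products of paths are known to be easy.
\end{abstract}

\section{Introduction}

People seldom choose in isolation. Someone deciding where to live, or at what time of day to work, has an ideal of her own, but also gains from being close to the people she deals with. Chierichetti, Kleinberg and Oren~\cite{CKO} introduced \emph{discrete preference games} to capture this tension, and Ferraioli, Goldberg and Ventre~\cite{FGV} studied a similar model with two opinions. The agents are the vertices of a social network and the strategies are the points of a metric space. An agent pays for her distance from her preferred strategy and for her distances from her neighbours. The game has a potential function, so a pure Nash equilibrium always exists.

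Lolakapuri et al.~\cite{LBNPD} studied the complexity of finding one. They proved PLS-hardness for unweighted networks of constant degree, using a metric that stores each weight of a max-cut instance in distances of its own. For weighted networks they proved hardness with twelve strategies. They also gave polynomial-time algorithms for tree metrics and for products of path metrics, and asked which other metrics are tractable. Ishizuka and Kamiyama~\cite{IK} took up this problem. They gave positive results for unweighted networks with the discrete metric and for certain games with a product structure. We know of no hardness result in the unweighted model for a geometrically simple class of metrics.

The tree algorithm has a notable feature: it works for every choice of edge lengths. The algorithm for products of paths does not, since it needs parallel edges of the grid to be equally long. In applications the graph describes how the options are arranged, while the lengths are measured quantities over which we have no control. Times of day, for instance, lie on a cycle and need not be evenly spaced. This leads to our question.
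\begin{quote}
\emph{For which graphs can an equilibrium of the unweighted game be found efficiently, whatever the edge lengths?}
\end{quote}

This differs from classifying fixed metrics under weighted networks. Such a classification is known for finding a \emph{global} minimum of the potential, which is the minimum $0$-extension problem. It is polynomial for orientable modular metrics~\cite{Hirai} and NP-hard for all others~\cite{Karzanov}. In our setting every fixed metric is easy. The lengths are the only numbers in the input, and the issue is how much computation the shape of the graph allows them to encode.

\subsection*{Our Contribution}

All our results concern undirected, unweighted social networks, a fixed rational $\alpha\in(1/2,1)$, and lengths written in binary. We first show that both algorithms of~\cite{LBNPD} lie at the boundary of tractability. Adding one edge to a path, or deleting points from a product of two paths, makes the problem hard.

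\begin{result}
Finding an equilibrium is PLS-complete, even when each player has constant degree, on cycles, on the graphs $K_{2,t}$, and on finite subsets of the plane with the $\ell_1$ distance.
\end{result}

Hardness does not depend on the graph having a special form.

\begin{result}
An instance of degree-five local max-cut can be reduced to a constant-degree game on any given connected graph, provided the graph has a block whose size is at least a fixed polynomial in the number of vertices of the instance.
\end{result}

Conversely, small blocks suffice for an efficient algorithm.

\begin{result}
If every block has at most $k$ edges and every player has at most $\Delta$ neighbours, an equilibrium can be computed in time $(k+\Delta)^{O(k)}$ times a polynomial in the input size.
\end{result}

With $n$ players this gives the exponent $O(k)$ on $n$. We show that an exponent $o(k)$, even for cycles, would solve degree-five local max-cut with integer weights at most $W$ in time $W^{\gamma}$ times a polynomial, for every $\gamma>0$. The bound given by local search is linear in $W$.

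Together, these results answer our question for all minor-closed classes.

\begin{result}
On a minor-closed class of graphs, equilibrium computation takes polynomial time if the blocks have bounded size, and is PLS-complete otherwise.
\end{result}

The difficulty in the reduction is that two players on a cycle cannot be made to interact with an arbitrary strength of our choosing, independently for every pair. We therefore route each max-cut edge through intermediate players, whose positions determine its weight. Left alone, these players would create spurious equilibria. We make them indifferent exactly when it matters, and let a circuit of very small weight break their ties.

Several tools are borrowed. Simulating a circuit by rapidly decreasing weights is standard~\cite{SY}. Using such a circuit to bias indifferent vertices is an idea from work on bounded-degree max-cut~\cite{MT,ET}. Auxiliary players of degree one are used as in~\cite{LBNPD}. Our algorithm combines the root-to-leaf method of~\cite{LBNPD} with a rescaling argument in the style of Poljak~\cite{Poljak}. Ganian et al.~\cite{GHKM} use a related weight reduction for local search with few distinct weights.

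\section{Preliminaries}

A game consists of a simple undirected \emph{neighbourhood graph} on $n$ players, with maximum degree $\Delta\ge1$, a finite metric space with distance $d$, and a preferred strategy $s_i$ for each player $i$. Write $N_i$ for the set of neighbours of $i$. Fix a rational $\alpha\in(1/2,1)$, let $r=\alpha/(1-\alpha)>1$, and let $D$ be the denominator of $r$. Constants may depend on $\alpha$. After dividing by $1-\alpha$, the cost of player $i$ in the profile $z$ is
\[
c_i(z)=r\,d(s_i,z_i)+\sum_{j\in N_i}d(z_i,z_j).
\]
A profile is an \emph{equilibrium} if no player has an improving move. A move changes the mover's cost and the potential
\[
\Phi(z)=r\sum_i d(s_i,z_i)+\sum_{\{i,j\}\text{ adjacent}}d(z_i,z_j)
\]
by the same amount. Hence finding an equilibrium is in the class PLS of polynomial local search problems~\cite{JPY}. We write $|\mcI|$ for the size of the input.

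A game is \emph{on} a connected graph $H$ if its strategies are the vertices of $H$, and $d$ is the shortest-path distance for some positive rational edge lengths. The graph and the lengths are part of the input. A \emph{block} of $H$ is a maximal 2-connected subgraph or a bridge. A \emph{minor} is obtained by deleting vertices and edges and contracting edges.

We think of player $i$ as seeing weight $r$ at $s_i$ and weight $1$ at each neighbour's strategy.

\begin{claim}\label{cl:majority}
If at least half the weight seen by a player is at a point $y$, then $y$ is a best response. If more than half is at $y$, it is the only best response.
\end{claim}

\begin{proof}
Moving from $y$ to $y'$ increases the distance to the weight at $y$ by $d(y,y')$. It decreases the distance to the remaining weight by at most $d(y,y')$.
\end{proof}

An \emph{anchor at $y$} is a player of degree one with preferred strategy $y$. Since $r>1$, she plays $y$ in every equilibrium.

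In \emph{local max-cut} we are given a graph with positive integer edge weights. We must assign a bit to each vertex so that no single flip increases the weight of the edges whose ends differ. The problem is PLS-complete on graphs of maximum degree five~\cite{ET}. Below, an \emph{instance} is such a graph, with $m$ vertices, none of them isolated, and weights at most $W$.

\section{Hardness of Computing Equilibria}

Two features are necessary for hardness. If $\alpha\le1/2$, each connected component of players can agree on one strategy. If the metric is fixed, the potential takes polynomially many values. We show that once $\alpha>1/2$ and the metric may vary, very simple metrics suffice.

\begin{theorem}\label{thm:three}
Finding an equilibrium is PLS-complete, even for games of constant maximum degree, in each of the following cases: games on cycles, games on the graphs $K_{2,t}$, and games whose strategies form a finite subset of $\mathbb{Q}^2$ with the $\ell_1$ distance.
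\end{theorem}

We first give a reduction under the assumptions that each player has two strategies and that edges may carry positive or negative weights. We then remove both assumptions, in each of the three kinds of metric space.

\subsection{A game with two strategies}

Suppose each player $v$ picks a bit $x_v$, and each edge $uv$ has a weight $J_{uv}\ne0$. Both ends pay $|J_{uv}|$ if the edge is positive and their bits differ, or if it is negative and their bits agree. Thus the cost of bit $1$ for $v$ exceeds the cost of bit $0$ by
\begin{equation}\label{eq:bits}
\sum_{u\in N_v}J_{uv}(1-2x_u).
\end{equation}

A \emph{link game} is such a game made of players called \emph{hubs} and of $L$ gadgets called \emph{links}. A link has a weight $w>0$, a ratio $\theta\in\{1/2,1\}$, two distinct hubs $u,v$ as its \emph{ends}, and two hubs $g,g'$ as its \emph{guides}. It consists of four new players $p,q,p',q'$ and the following seven weighted edges:
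\begin{gather*}
u\edge{w}p\edge{-w}q\edge{\theta w}v,\\
g\edge{2\eps}p'\edge{\eps}p,\qquad\qquad g'\edge{2\eps}q'\edge{\eps}q.
\end{gather*}
There are no other edges. We set $\eps=w_{\min}/(20L)$, where $w_{\min}$ is the least weight of a link. The edges of weight $2\eps$ at any one hub then have total weight at most $w_{\min}/5$. A link with $\theta=1/2$ and $g=g'=u$ is called a \emph{wire} from $u$ to $v$.

\begin{claim}\label{cl:link}
The following hold in every equilibrium of a link game.
\begin{enumerate}
\item[(a)] In a wire, $x_q=1-x_u$.
\item[(b)] In a link with $\theta=1$, suppose that $x_g\ne x_{g'}$, and that $x_g=x_u$ or $x_{g'}=x_v$. Then $x_p=x_g$ and $x_q=x_{g'}$.
\end{enumerate}
\end{claim}

\begin{proof}
Since $2\eps>\eps$, we always have $x_{p'}=x_g$ and $x_{q'}=x_{g'}$. If $x_g=x_u$, then weight $w+\eps$ pulls $p$ towards $x_g$ and at most $w$ opposes it, so $x_p=x_g$.

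In a wire this gives $x_p=x_u$. Then $x_q=1-x_p$, because $w>w/2+\eps$.

For (b), the link is symmetric, so assume $x_g=x_u$. Then $x_p=x_g$. Weight $w+\eps$ pulls $q$ towards $1-x_g=x_{g'}$, and at most $w$ opposes it.
\end{proof}

To \emph{split} a link is to replace it by several links with the same ends, guides and ratio, whose weights sum to the original weight. The value of $\eps$ is then recomputed. Splitting is needed only in Section~\ref{sec:exponent}.

\begin{lemma}\label{lem:link}
Given an instance of local max-cut, we can construct in polynomial time a link game with $m^{O(1)}$ players and maximum degree at most $11$, whose hubs include the vertices of the instance. Every equilibrium restricts to a local max-cut, and this remains true if links are split. The link weights are at most $W$, and have a common denominator of size $m^{O(1)}$.
\end{lemma}

\begin{proof}
For a cut $x$, let $i(x)$ be the first vertex whose flip increases the cut, if there is one. Orient each edge $uv$ of the instance arbitrarily, and define
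\[
g_{uv}(x)=\begin{cases}1-x_v&\text{if } i(x)=u,\\ x_u&\text{otherwise,}\end{cases}
\qquad\qquad g'_{uv}(x)=1-g_{uv}(x).
\]

We first build a circuit for these functions. Whether a given flip increases the cut depends on at most six bits. So each function has a formula of NOT and binary NOR gates, of polynomial size and depth $O(\log m)$. Replace each $\mathrm{NOR}(a,b)$ by the \emph{minority}, or negated majority, of $a$, $b$ and the first input $x_1$. This changes nothing when $x_1=1$. Complementing $x$ complements the value of the new formula. It also complements $g_{uv}$ and $g'_{uv}$, since it leaves $i(x)$ unchanged. Hence the new formulas are correct for all $x$. Finally, distribute each input to its occurrences through a binary tree of NOT gates of even depth. The circuit has depth $O(\log m)$, each input or gate feeds at most two gates, and each output has its own gate.

The hubs are the vertices of the instance, which serve as the inputs, and the gates. The depth of a gate is the length of a longest path to it from an input. A gate of depth $j\ge1$ receives a wire of weight $8^{-j}$ from each of its inputs. Each edge $uv$ of the instance becomes a link of the same weight, with ratio $1$, ends $u,v$, and the output gates for $g_{uv},g'_{uv}$ as guides. A wire puts three edges at its source, so the degrees are at most $5+2\cdot3=11$. The other size bounds are immediate.

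Consider an equilibrium, possibly after splitting, and let $x$ be its restriction to the instance. By Claim~\ref{cl:link}(a), a gate of depth $j$ is pulled towards the negation of each of its one or three inputs with weight $8^{-j}/2$. So its correct value is favoured by a margin of at least $8^{-j}/2$. Its other edges weigh at most
\[
2\cdot8^{-j-1}+w_{\min}/5<8^{-j}/2
\]
in total. Hence all gates are correct.

Suppose $i=i(x)$ exists. Every link of ratio $1$ satisfies the hypothesis of Claim~\ref{cl:link}(b): we have $g'_{uv}(x)=x_v$ if $i=u$, and $g_{uv}(x)=x_u$ otherwise. If $i=u$, the claim gives $x_p=1-x_v$. If $i=v$, it gives $x_q=1-x_u$. In both cases $i$ pays the weight of the link exactly when her bit equals the bit at the other end. By flipping, she therefore saves on these links exactly the increase in the cut, which is at least $1$. Her other edges weigh at most $2/8+1/5<1$. This contradicts equilibrium, so $x$ is a local max-cut.
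\end{proof}

Scaling all weights does not change the equilibria, so from now on every link has $w\le1/4$.

\subsection{Removing the assumptions}

Let $X$ be a possibly infinite metric space with rational distances. Assign two distinct points $v^0,v^1\in X$ to each player $v$ of a link game, and put
\[
\delta_v(y)=d(v^1,y)-d(v^0,y),\qquad R_v=\max\{|\delta_v(u^b)|:u\in N_v,\ b\in\{0,1\}\}.
\]
Note that $R_v\le d(v^0,v^1)$. A \emph{list} is a multiset of at most nine points of $X$. The assignment is a \emph{placement} if every player $v$ has the following three properties.
\begin{enumerate}
\item[(P1)] For each neighbour $u$, we have $\delta_v(u^0)-\delta_v(u^1)=2J_{uv}$.
\item[(P2)] For each rational $\tau$ with $|\tau|\le R_v$, there is a list whose $\delta_v$-values sum to $\tau$.
\item[(P3)] There is a list $T_v$ such that $F(y)=\sum_{y'\in T_v}d(y,y')$ satisfies $F(v^0)=F(v^1)$ and
\[
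F(y)-F(v^0)\ge\min\{d(y,v^0),d(y,v^1)\}\quad\text{for all }y\in X.
\]
\end{enumerate}
The left side of (P1) is symmetric in $u$ and $v$, so it suffices to check it at one end of each edge. Property (P1) reproduces the weights, (P2) lets us cancel unwanted terms, and (P3) lets us confine a player to her two points.

\begin{lemma}\label{lem:place}
Given a placement, we can attach $O(|N_v|)$ anchors to each player $v$ and discard the edge weights, to obtain a discrete preference game on a finite subset of $X$ with the following property. In every equilibrium each original player $v$ is at $v^{x_v}$ for some bit $x_v$, and $x$ is an equilibrium of the link game.
\end{lemma}

\begin{proof}
Let $s_v=u^0$ for some neighbour $u$ of $v$. Attach to $v$ one anchor at each point of each of the following lists:
\begin{itemize}
\item for each $u\in N_v$, a list whose $\delta_v$-values sum to $-(\delta_v(u^0)+\delta_v(u^1))/2$;
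\item $\lceil r\rceil$ copies of a list whose $\delta_v$-values sum to $-r\,\delta_v(s_v)/\lceil r\rceil$;
\item $K_v=10(|N_v|+\lceil r\rceil)+1$ copies of $T_v$.
\end{itemize}
The first two kinds exist by (P2). The strategies are the assigned points and the points of these lists.

In an equilibrium all anchors are at their preferred points. The cost of $v$ at a point $y$ is then $K_vF(y)$ plus a weighted sum of distances from $y$, of total weight less than $K_v$. By (P3), if $y\notin\{v^0,v^1\}$, moving to the nearer of $v^0,v^1$ is an improvement. So every original player $v$ is at some $v^{x_v}$.

Now compare the costs of $v^1$ and $v^0$. The copies of $T_v$ contribute equally to both, and the lists of the second kind cancel the preferred strategy. By (P1), the remaining difference is
\[
\sum_{u\in N_v}\Big(\delta_v(u^{x_u})-\frac{\delta_v(u^0)+\delta_v(u^1)}{2}\Big)=\sum_{u\in N_v}J_{uv}(1-2x_u).
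\]
This agrees with~\eqref{eq:bits}, so $x$ is an equilibrium.
\end{proof}

\subsection{Three placements}

In each placement all hubs receive the same two points, while the points of $p,q,p',q'$ depend on their link. All the lists are explicit and can be computed in polynomial time.

\begin{claim}\label{cl:circle}
Every link game has a placement in the rational points of a circle of circumference~$6$.
\end{claim}

\begin{proof}
Use the following points, modulo $6$.
\[
\begin{array}{c|ccccc}
&\text{hub}&p&q&p'&q'\\\hline
\text{bit }0&0&1-w&3+\theta w&1-w-\eps&3+\theta w+\eps\\
\text{bit }1&1&2&2-w&1-w+\eps&3+\theta w-\eps
\end{array}
\]
Let $A_v$ be the shorter arc between $v^0$ and $v^1$. Its length is at most $3/2$. Let $\sigma_v=1$ if it runs in the positive direction from $v^0$, and $\sigma_v=-1$ otherwise. Thus $\sigma_v=-1$ exactly for $q$ and $q'$.

(P1) The function $\delta_v$ has slope $-2\sigma_v$ on $A_v$, slope $2\sigma_v$ on the antipodal arc $A_v+3$, and slope $0$ elsewhere. Hence
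\[
\delta_v(u^0)-\delta_v(u^1)=2\sigma_u\sigma_v\big(|A_u\cap A_v|-|A_u\cap(A_v+3)|\big).
\]
The arc of a hub meets $A_p$ in length $w$ and $A_{p'}$ in length $2\eps$. Its antipode meets $A_q$ in length $\theta w$ and $A_{q'}$ in length $2\eps$. Also $|A_p\cap A_q|=w$ and $|A_p\cap A_{p'}|=|A_q\cap A_{q'}|=\eps$. For each of these seven edges the other intersection in the formula is empty, so the weights are as required.

(P2) On $A_v$ the function $\delta_v$ takes every rational value between $-d(v^0,v^1)$ and $d(v^0,v^1)$.

(P3) Rotate the circle so that the two points are $\pm\rho$, with $0<\rho\le3/4$. Let $f(y)$ be the sum of the distances from $y$ to $\rho$, $-\rho$ and $3$. This function is even. For $0\le y\le3-\rho$ we have $f(y)-f(\rho)=|y-\rho|$. For $3-\rho\le y\le3$ we have
\[
f(y)-f(\rho)=6-3\rho-y\ge3-3\rho\ge(y-\rho)/3.
\]
So three copies of $\{\rho,-\rho,3\}$ form a suitable list.
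\end{proof}

For the second placement, take two \emph{poles} $\pN$ and $\pS$. For all rationals $0<h<2$ and $e\ge0$, take a point $\pt he$ of \emph{height} $h$. Join it to $\pN$ by an edge of length $h+e$, and to $\pS$ by an edge of length $2-h+e$. Add two further copies of $\pt10$, and write $\pN=\pt00$ and $\pS=\pt20$. Call the resulting space $\Theta$. The distance between two \emph{distinct} points is
\begin{equation}\label{eq:theta}
d(\pt he,\pt{h'}{e'})=e+e'+\min\{h+h',\,4-h-h'\}.
\end{equation}
A finite subset containing $\pN$, $\pS$ and $\pt10$ induces a graph $K_{2,t}$ with these same distances. The reflection $h\mapsto2-h$ is an isometry of $\Theta$.

\begin{claim}\label{cl:theta}
Every link game has a placement in $\Theta$.
\end{claim}

\begin{proof}
Use the following points.
\[
\begin{array}{c|cccc}
&\text{hub}&p&q&p'\text{ and }q'\\\hline
\text{bit }0&\pN&\pN&\pt w0&\pt{2-w-\eps}{2\eps/3}\\
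\text{bit }1&\pS&\pt w0&\pt{w+\theta w}{\theta w/3}&\pt{2-w+\eps}{0}
\end{array}
\]

(P1) Let $h_0<h_1$ be the heights of $v^0,v^1$. By~\eqref{eq:theta}, for $y\notin\{v^0,v^1\}$ the value $\delta_v(y)$ depends only on the height $h$ of $y$. It has slope $-2$ on $[2-h_1,2-h_0]$ and slope $0$ elsewhere. For a hub, $\delta_v(y)=2-2h$ at all points, including the poles. This gives the weights $w,\theta w,2\eps,2\eps$ on the edges from hubs to $p,q,p',q'$.

The interval $[2-w-\eps,2-w+\eps]$ meets each of $[2-w,2]$ and $[2-w-\theta w,2-w]$ in length $\eps$. This gives the edges $p'p$ and $q'q$. The negative edge arises because $p$ and $q$ share a point:
\[
\delta_q(p^0)-\delta_q(p^1)=\tfrac43\theta w-\big(2w+\tfrac43\theta w\big)=-2w.
\]

For the other two properties, write $|y|=d(\pN,y)=h+e$ for $y=\pt he$. If $C$ has height $h_C\le1/2$ and $y\ne C$, then
\begin{equation}\label{eq:far}
d(y,C)-|C|=e+\min\{h,\,4-h-2h_C\}\ge|y|/2.
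\end{equation}

\emph{Hubs.} The formula $\delta_v(y)=2-2h$ gives (P2). For (P3), take the three distinct copies of $\pt10$. Then $F=3$ at the poles. At each of the three copies $F=4$, and the poles are at distance $1$. At any other point, $F-3=3(e+1-|h-1|)$, which is three times the distance to the nearer pole.

\emph{The player $p$.} For $0\le\mu\le w$ we have $\delta_p(\pt{2-\mu}0)=2\mu-w$. Since $R_p\le w$, this gives (P2). For (P3), take $\{p^0,p^1\}$. By~\eqref{eq:far}, $F(y)-F(\pN)\ge|y|$ for $y\ne p^1$.

\emph{The players $q,p',q'$.} After reflecting the space in the case of $p'$ and $q'$, the two points have the form
\[
A=\pt\kappa0,\qquad B=\pt{\kappa+3\lambda}{\lambda},\qquad\kappa+3\lambda\le1/2.
\]
Here $(\kappa,\lambda)=(w,\theta w/3)$ for $q$, and $(\kappa,\lambda)=(w-\eps,2\eps/3)$ for $p'$ and $q'$.

For $y\notin\{A,B\}$, the difference $d(B,y)-d(A,y)$ lies in $[-2\lambda,4\lambda]$. It takes every rational value in this interval on the points $\pt{2-\mu}0$ with $\kappa\le\mu\le\kappa+3\lambda$. For $p'$ and $q'$, no point of a neighbour equals $A$ or $B$, so $R_v\le4\lambda$. For $q$, we have $R_q\le d(A,B)=2w+4\lambda\le16\lambda$. Eight copies of a suitable point therefore give (P2).

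For (P3), take $\{A,A,B,B,\pS,\pS,\pN\}$. The last three points contribute $4-h+3e$ to $F(\pt he)$. This equals $4-\kappa$ at both $A$ and $B$, so $F(A)=F(B)$. At any point $y$ it is at least $4-|y|$. Since $d(A,B)=|A|+|B|$, inequality~\eqref{eq:far} gives, for $y\notin\{A,B\}$,
\[
F(y)-F(A)\ge2|y|+(4-|y|)-(4-\kappa)=|y|+|A|\ge d(y,A).\qedhere
\]
\end{proof}

\begin{claim}\label{cl:plane}
Every link game has a placement in a subset of $\mathbb{Q}^2$ with the $\ell_1$ distance.
\end{claim}

\begin{proof}
Give the hubs the points $(0,0)$ and $(1,0)$. For the $j$th link let $Y=4j$, and use the following points.
\[
\begin{array}{c|cccc}
&p&q&p'&q'\\\hline
\text{bit }0&(0,Y)&(1-\theta w,Y+w)&(w-\eps,Y+2)&(1-\theta w-\eps,Y+2)\\
\text{bit }1&(w,Y+w)&(1,Y)&(w+\eps,Y+2)&(1-\theta w+\eps,Y+2)
\end{array}
\]
Let $X$ consist of these points and the rational points on the horizontal lines at heights $-2$ and $4L+4$.

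(P1) Each coordinate contributes twice the overlap of the projections of the segments $u^0u^1$ and $v^0v^1$, with a minus sign if they point in opposite directions. For the edge $pq$, only the vertical projections overlap, in length $w$ and in opposite directions. For the six other edges, only the horizontal projections overlap, in the same direction and in the required lengths.

(P2) Let $\lambda$ be the horizontal distance between $v^0$ and $v^1$. Then $R_v\le d(v^0,v^1)\le3\lambda$. For the pair of points $(\xi,-2)$ and $(\xi,4L+4)$, the vertical contributions to $\delta_v$ cancel. As $\xi$ varies, the sum of their $\delta_v$-values takes every rational value in $[-2\lambda,2\lambda]$. Two copies of such a pair suffice.

(P3) Take two copies each of $v^0$ and $v^1$. Then $F(y)-F(v^0)=4\beta$, where $\beta$ is the distance from $y$ to the bounding box of $v^0,v^1$. Every $y\in X\setminus\{v^0,v^1\}$ has $\beta\ge1/4$, and $d(v^0,v^1)\le1$. So $y$ is within $\beta+1/2\le3\beta$ of $v^0$ or $v^1$.
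\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Apply Lemma~\ref{lem:link}, and then Lemma~\ref{lem:place} with one of the three placements. A finite subset of the circle is a cycle metric. The finite subset of $\Theta$ contains the poles and $\pt10$, so it is a metric on some $K_{2,t}$. In each case the game has $m^{O(1)}$ players and strategies, the degrees are constant, and every equilibrium yields a local max-cut.
\end{proof}

\subsection{Every graph with a large block}

It is well known that a large 2-connected graph has a long cycle or a large $K_{2,t}$ as a minor~\cite[Section 9.4]{Diestel}. We include a proof, since we need a polynomial bound and an algorithm.

\begin{claim}\label{cl:ramsey}
Let $t\ge3$. In a 2-connected graph with at least $t^2$ vertices, we can find in polynomial time either the cycle $C_t$ or $K_{2,t}$ as a minor.
\end{claim}

\begin{proof}
Fix an edge $ab$. In a 2-connected graph, the vertices can be ordered in linear time so that $a$ is first, $b$ is last, and every other vertex has both an earlier and a later neighbour~\cite{EvenTarjan}. The \emph{level} of a vertex is the length of a longest increasing path to it from $a$. Then $a$ is alone on the lowest level and $b$ is alone on the highest.

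If $b$ has level at least $t-1$, such a path and the edge $ab$ form a cycle of length at least $t$. Otherwise there are fewer than $t$ levels, and one of them has at least $t$ vertices. The vertices below this level induce a connected graph, since each has a decreasing path to $a$. So do the vertices above it, since each has an increasing path to $b$. Every vertex on the level has a neighbour in both sets. Contracting the two sets gives $K_{2,t}$ as a subgraph.
\end{proof}

\begin{theorem}\label{thm:any}
There are a polynomial $P$ and a polynomial-time algorithm with the following property. Its input is an instance of local max-cut with $m$ vertices and maximum degree five, and a connected graph $H$ with a block of at least $P(m)$ vertices. Its output is a game on $H$ of constant maximum degree, from any equilibrium of which a local max-cut can be read off in polynomial time.
\end{theorem}

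\begin{proof}
Construct the games of Theorem~\ref{thm:three} on a cycle and on a complete bipartite graph. Let $t=m^{O(1)}$ bound the number of strategies in both, and take $P(m)\ge t^2$. By Claim~\ref{cl:ramsey}, we can find one of the two graphs, say $M$, as a minor of $H$. Scale the lengths of $M$ to integers. An improving move in the game on $M$ then gains at least $1/D$.

Since $H$ is connected, we can extend the connected sets that are contracted to the vertices of $M$ until they partition $V(H)$. Let $\varphi:V(H)\to V(M)$ be the resulting map. Give the edges inside the parts a length $\eta>0$. For each edge of $M$, give its length to one edge of $H$ joining the corresponding parts. Give every other edge the total length of $M$. Then
\[
d_M(\varphi(y),\varphi(y'))\le d_H(y,y')\le d_M(\varphi(y),\varphi(y'))+\eta|V(H)|.
\]
The first inequality holds edge by edge, and the second follows by lifting a shortest path of $M$.

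Keep the neighbourhood graph, and replace each preferred strategy by any vertex in its part. A player's cost at $z$ exceeds her cost at $\varphi(z)$ by an amount between $0$ and $(r+\Delta)\eta|V(H)|$. Choose $\eta$ to make this less than $1/D$. Every improving move from $\varphi(z)$ then lifts to an improving move from $z$. So if $z$ is an equilibrium, $\varphi(z)$ is one too.
\end{proof}

For example, the problem is PLS-complete on $2\times t$ grids with arbitrary lengths. If parallel edges have equal lengths, it is polynomial by~\cite{LBNPD}.

\subsection{Cycles of fixed length}\label{sec:exponent}

The next theorem explains why the block size appears in the exponent of our algorithm.

\begin{theorem}\label{thm:exponent}
Suppose that equilibria of $n$-player games on cycles with $k$ edges can be computed in time $f(k)\,n^{o(k)}\,|\mcI|^{O(1)}$ for some function $f$. Then for every $\gamma>0$ there is a constant $c$ such that local max-cut with $m$ vertices, maximum degree five and integer weights at most $W$ can be solved in time $O(W^{\gamma}m^{c})$.
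\end{theorem}

\begin{proof}
Scale the link weights from Lemma~\ref{lem:link} to integers less than $Q=Wm^{O(1)}$. Fix a constant $j$, and let $\beta=\lceil Q^{1/j}\rceil$. Using its base-$\beta$ expansion, split each link into at most $j\beta$ links with weights in $\{1,\beta,\dots,\beta^{j-1}\}$. Rescale so that all weights are at most $1/4$, and apply Lemma~\ref{lem:place} with the placement of Claim~\ref{cl:circle}.

The points of a link depend only on $w$, $\theta$ and the common value $\eps$. So there are $O(j)$ kinds of players and $O(j)$ kinds of edges. Using the same lists for players and edges of the same kind, we obtain a cycle with $k=O(j)$ edges. The number of players is at most $j\beta m^{O(1)}$, and all numbers have $O(\log (mW))$ bits. For fixed $j$, the assumed algorithm therefore takes time $(W^{1/j}m^{O(1)})^{o(j)+O(1)}$ times a polynomial in $\log (mW)$. The exponent of $W$ tends to $0$ as $j$ grows.
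\end{proof}

\section{Algorithms for Computing Equilibria}

We now show that small blocks are easy. Our algorithm moves the players outwards from a root, one block at a time.

Order the blocks of $H$ as $B_1,\dots,B_t$, so that for $j\ge2$ the block $B_j$ meets $H_{j-1}=B_1\cup\dots\cup B_{j-1}$ in a single vertex $o_j$. Let $o_1$ be any vertex of $B_1$, and let $H_0$ consist of $o_1$ alone. If $K$ is one of the graphs $B_j$ or $H_j$, every vertex $y$ of $H$ has a unique nearest vertex $\pi_K(y)$ in $K$, through which all paths from $y$ enter $K$. The \emph{game on $K$} has the same neighbourhood graph, the strategy set $V(K)$, and the preferred strategies $\pi_K(s_i)$.

\begin{algorithm}[ht]
\caption{Block Algo}
\begin{algorithmic}[1]
\State Place every player at $o_1$.
\For{$j=1,\dots,t$}
\State Let $U$ be the set of players at $o_j$.
\While{some $i\in U$ has an improving move from $\pi_{B_j}(z)$ to $y$ in the game on $B_j$}
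\State $z_i\gets y$.
\EndWhile
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{claim}\label{cl:steps}
In a game on a graph with at most $k$ edges, every sequence of improving moves has length at most $n(k+\Delta)^{O(k)}$.
\end{claim}

\begin{proof}
Fix one shortest path for each unordered pair of vertices. Each cost, multiplied by $D$, is then a linear form in the vector $\ell$ of edge lengths, with integer coefficients between $0$ and $C=D(r+\Delta)$. Let $A$ have one row for each improving move from each profile, namely the old form minus the new one.

Since $A\ell>0$, the polyhedron $\{y: Ay\ge\mathbf 1,\ y\ge0\}$ is nonempty, and so has a vertex $y$. By Cramer's rule, the entries of $y$ are at most $k!\,C^k$.

Using the same paths, $D\Phi$ is also a linear form, with coefficients between $0$ and $nC$. An improving move decreases this form by the corresponding row of $A$. Its value at $y$ lies between $0$ and $nk\,k!\,C^{k+1}$, and drops by at least $1$ with each move.
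\end{proof}

\begin{theorem}\label{thm:algo}
If every block of $H$ has at most $k$ edges, the Block Algo terminates at an equilibrium in time $(k+\Delta)^{O(k)}|\mcI|^{O(1)}$.
\end{theorem}

\begin{proof}
The running time follows from Claim~\ref{cl:steps}. We show by induction that after round $j$, the profile $z$ is an equilibrium of the game on $H_j$. This is trivial for $j=0$.

Write $\pi=\pi_{H_{j-1}}$ and $\pi'=\pi_{B_j}$. For vertices $y,y'$ of $H_j$,
\[
d(y,y')=d(\pi(y),\pi(y'))+d(\pi'(y),\pi'(y')).
\]
So a player's cost in the game on $H_j$ is her cost at $\pi(z)$ in the game on $H_{j-1}$, plus her cost at $\pi'(z)$ in the game on $B_j$. It suffices to show that both of these profiles are equilibria. Round $j$ does not change $\pi(z)$, so the first is an equilibrium by induction.

In the game on $B_j$, the players in $U$ have no improving move, since the loop has ended. Consider $i\notin U$. Her strategy $z_i\ne o_j$ is a best response in the game on $H_{j-1}$. By Claim~\ref{cl:majority}, at least half the weight she sees in that game lies away from $o_j$. All of this weight is at $o_j$ in the game on $B_j$. By Claim~\ref{cl:majority} again, $\pi'(z_i)=o_j$ is a best response there.
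\end{proof}

\begin{corollary}\label{cor:dichotomy}
Fix a rational $\alpha\in(1/2,1)$ and a minor-closed class $\mathcal F$ of graphs. Consider unweighted discrete preference games on the connected graphs of $\mathcal F$, with arbitrary positive rational edge lengths. If the blocks of the graphs in $\mathcal F$ have bounded size, an equilibrium can be computed in polynomial time. Otherwise, finding an equilibrium is PLS-complete, even for games of constant maximum degree.
\end{corollary}

\begin{proof}
The first case follows from Theorem~\ref{thm:algo}, as $\Delta<n$. In the second case, Claim~\ref{cl:ramsey} shows that $\mathcal F$ contains $C_t$ or $K_{2,t}$ for every $t\ge3$. One of these alternatives holds for infinitely many $t$, and hence for all $t$, since $\mathcal F$ is minor-closed. Now apply Theorem~\ref{thm:three}.
\end{proof}

\subsection*{Conclusion}

Among minor-closed classes, bounded block size is exactly what makes the unweighted game easy for all edge lengths, unless every problem in PLS can be solved in polynomial time. Trees are the case in which each block is a single edge. Bounded treewidth does not help, and neither does a vertex cover of size two.

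Some questions remain. We have not tried to minimise the constant degree in our reductions, and it would be interesting to know which degrees are hard on a cycle. Our placement in the plane relies on the $\ell_1$ distance, and leaves the Euclidean case open. Finally, one could restrict both graphs at once, and ask whether games on a cycle remain hard when the social network is planar.

\end{document}
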